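\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hinf}{H_\infty}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\eps}{\varepsilon}

\title{Fixed-Rate $\Hinf$ Control with Process Disturbances: Sharp Dynamic-Range Asymptotics and the Loss of Robust Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\Hinf$ control of a linear plant of any dimension under adversarial process disturbances. An observer sees the state exactly and reaches the controller through a deterministic code of $R$ bits per sample, and the state and control weights are positive definite. Let $\kappa$ be the dynamic range of the disturbance. For all but countably many levels $\gamma$ between the analog optimum and the open-loop gain, we prove that the least rate is $\frac1k\log_2(D\ln\kappa)+o(1)$ as $\kappa\to\infty$. The integer $k$ is the number of symbols that the controller can wait for before it must react. The constant $D$ is a covering density, in closed form for single-input plants. We then show that robust stability is lost at every fixed rate when the disturbance excites a mode outside the unit circle. From any nonzero initial state, some linear time-varying perturbation of arbitrarily small gain causes exponential growth, and some time-invariant perturbation of arbitrarily small $\Hinf$ norm causes infinite energy. Against all causal perturbations of gain at most $1/\gamma$, with $\gamma$ as above, the least growth exponent is $\exp(-(2+o(1))2^{kR}/D)$ as $R\to\infty$.
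\end{abstract}

\section{Introduction}

\subsection{Literature Context}
The data-rate theorem identifies the sum of $\log_2|\lambda|$ over the unstable eigenvalues as the rate threshold for stabilizing a linear plant \cite{wong,tatikonda,nair}. For stochastic disturbances, it has been refined into a trade-off between rate and quadratic cost \cite{kostina}. For worst-case disturbances, logarithmic quantizers with infinitely many levels can preserve an $\Hinf$ bound \cite{elia,fu}.

Finite alphabets behave differently. Martins \cite{martins} proved that they cannot give an unstable plant a finite $\ell_p$ gain. Zooming quantizers \cite{brockett} do achieve input-to-state stability \cite{liberzon,sharon,zamani} and a form of $\ell_2$ stability \cite{kameneva}, but with nonlinear gains. These results leave open how many bits a prescribed linear gain costs over a prescribed range of amplitudes.

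Malik, Kostina and Hassibi \cite{mkh} posed this question for a plant with no disturbances and an unknown initial state with $\alpha\le|x_0|\le\beta$. For scalar plants, a covering argument at time zero gave them
\begin{align}
R>\log_2\frac{\ln(\beta/\alpha)}{\tanh^{-1}\sqrt{B_\gamma}},\label{eq:mkh}
\end{align}
where $B_\gamma\in(0,1)$ is a normalized performance margin. They matched this bound as $\gamma$ tends to its optimal value, and they left vector converses and process noise open.

A principal use of an $\Hinf$ bound is to certify robust stability through the small-gain theorem \cite{zames}. Rate conditions for robust stabilization are known for several uncertainty models \cite{phat,mde,okano}. The model that corresponds to the $\Hinf$ bound is a ball of dynamic perturbations of bounded $\ell_2$ gain, with no limit on their memory. That is the model considered here.

\subsection{Contributions}
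We keep the channel of \cite{mkh} and allow process disturbances and any dimension. Throughout, the state is observed exactly, strategies are deterministic, and the weights are positive definite.

\emph{1) The rate-cost function.} For all but countably many $\gamma$ between the analog optimum and the open-loop gain, the least rate for dynamic range $\kappa$ is
\begin{align}
R(\gamma,\kappa)=\frac1k\log_2\bigl(D(\gamma)\ln\kappa\bigr)+o(1),\quad\kappa\to\infty\label{eq:main}
\end{align}
(Theorem~\ref{th:main}). The integer $k=k(\gamma)$ jumps at thresholds computed from a Riccati equation. For one input and $k=1$, \eqref{eq:main} has the form of \eqref{eq:mkh}. Each further step of tolerable delay lowers the coefficient from $1/k$ to $1/(k+1)$.

\emph{2) The gain at a given rate.} If the plant is controllable from the disturbance, has spectral radius $\rho>1$, and $R$ exceeds the stabilization threshold, then the best gain is $(\ln\kappa)^{(\log_2\rho)/R+o(1)}$ (Theorem~\ref{th:gain}). This gives the speed of the divergence found in \cite{martins}.

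\emph{3) Robust stability.} If the disturbance excites a mode outside the unit circle, every fixed-rate controller has zero stability margin against dynamic perturbations driven by the weighted state and control. Time-varying perturbations force exponential growth. For the levels in 1), the least exponent is doubly exponentially small in $R$, and we find the constant in that law (Theorem~\ref{th:robust}). Time-invariant perturbations force infinite energy (Theorem~\ref{th:lti}).

The converse builds on the logarithmic covering of \cite{mkh} and on the observation in \cite{martins} that finitely many control values miss some amplitudes. Alternating between tracking and searching is standard \cite{brockett,liberzon,zamani}. The main new device is a counter that conveys an amplitude in any $k$ consecutive symbols. It can be interrupted at any time, and it reserves no part of the alphabet for marking a restart. This is what makes the constant in \eqref{eq:main} sharp.

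\subsection{Paper Organization}
Section~\ref{sec:prelim} sets up the problem and defines $k$ and $D$. Sections~\ref{sec:conv} and~\ref{sec:ach} give the two matching bounds. Section~\ref{sec:rob} treats robust stability, and Section~\ref{sec:ex} works out an example. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $X^*$ is the transpose of $X$. We put $|v|_X^2\defeq v^*Xv$. The letter $C$ denotes constants that may change between lines. They never depend on the strategy, the horizon or the dynamic range, nor, outside Appendix~\ref{ap:gain}, on the alphabet size.

\subsection{Dynamical System}
The plant is
\begin{align}
x_{t+1}=Ax_t+B_uu_t+B_ww_t,\label{eq:sys}
\end{align}
with state $x_t\in\R^d$, control $u_t\in\R^{d_u}$ and disturbance $w_t\in\R^{d_w}$. The pair $(A,B_u)$ is stabilizable, $B_w$ has full column rank, and $x_0$ is known to both ends of the channel. For fixed $W,Q\succ0$, let
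\begin{align*}
z_t\defeq\begin{bmatrix}W^{1/2}x_t\\Q^{1/2}u_t\end{bmatrix},\qquad J_N\defeq\sum_{t=0}^N|z_t|^2.
\end{align*}
We say that \emph{$w$ excites an unstable mode} if $(I-\zeta A)^{-1}B_w$ has a pole in the disc $|\zeta|<1$.

\subsection{Communication Channel}
The alphabet $\Sigma$ has $L=2^R$ elements. A \emph{strategy} consists of arbitrary maps
\begin{align*}
\sigma_t=f_t(x_0,\dots,x_t)\in\Sigma,\qquad u_t=g_t(\sigma_0,\dots,\sigma_t).
\end{align*}
Thus $z_t$ is determined by $w_0,\dots,w_{t-1}$, and the observer can recover these disturbances at time $t$.

\subsection{$\Hinf$ Control Objective}
\begin{problem}\label{prob}
Given $\gamma>0$ and $0<\alpha<\beta$, find a strategy such that, from $x_0=0$,
\begin{align}
J_N\le\gamma^2\sum_{t=0}^N\bigl(|w_t|^2+\alpha^2\bigr)\label{eq:prob}
\end{align}
for every $N$ and every disturbance with $\sup_t|w_t|\le\beta$.
\end{problem}
Here $\beta$ is the largest amplitude and $\alpha$ is a noise floor. By scaling, only the \emph{dynamic range} $\kappa\defeq\beta/\alpha$ matters.

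\begin{definition}
$L(\gamma,\kappa)$ is the least alphabet size for which Problem~\ref{prob} is solvable. The rate-cost function is $R(\gamma,\kappa)\defeq\log_2L(\gamma,\kappa)$.
\end{definition}

We recall the analog solution. For $X\succeq0$ with $S\defeq\gamma^2I-B_w^*XB_w\succ0$, put
\begin{gather*}
\bar X\defeq X+XB_wS^{-1}B_w^*X,\quad R_e\defeq Q+B_u^*\bar XB_u,\\
K\defeq R_e^{-1}B_u^*\bar XA,\quad \mathcal R(X)\defeq W+A^*\bar XA-K^*R_eK.
\end{gather*}
Completing squares gives
\begin{multline}
|z_t|^2-\gamma^2|w_t|^2+|x_{t+1}|_X^2-|x_t|^2_{\mathcal R(X)}\\
=|u_t+Kx_t|_{R_e}^2-|e_t|_S^2,\label{eq:square}
\end{multline}
where $e_t\defeq w_t-S^{-1}B_w^*X(Ax_t+B_uu_t)$.

Let $\gamma_0$ be the infimum of the $\ell_2$ gains from $w$ to $z$ under stabilizing state feedback. We use the following standard facts \cite[Ch.~3]{basar}, \cite{stoorvogel}. For $\gamma>\gamma_0$, the iteration $P^{(0)}=0$, $P^{(r+1)}=\mathcal R(P^{(r)})$ is well defined. It increases to the stabilizing solution $P\succeq W$ of $P=\mathcal R(P)$, for which $S\succ0$. The matrix $P$ is continuous and nonincreasing in $\gamma$. Unless stated otherwise, $S$, $R_e$, $K$ and $e_t$ refer to $X=P$.

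\subsection{Tolerable Delay and Covering Density}
Suppose that $\omega=(w_0,\dots,w_{j-1})$ strikes the plant at rest and that the controller first reacts at time $j$, with the value $u$. Until then the state is $\xi_0=0$, $\xi_{i+1}=A\xi_i+B_ww_i$. Define a symmetric matrix $S_j$ and a quadratic form $F_j$ by
\begin{align*}
\omega^*S_j\omega&\defeq\gamma^2|\omega|^2-\sum_{i=1}^{j-1}|\xi_i|_W^2-|\xi_j|_P^2,\\
F_j(\omega,u)&\defeq|u+K\xi_j|_{R_e}^2-\omega^*S_j\omega .
\end{align*}
By \eqref{eq:square},
\begin{multline}
F_j(\omega,u)=\max_w\Bigl\{\sum_{i=1}^j|\xi_i|_W^2+|u|_Q^2-\gamma^2|\omega|^2\\
-\gamma^2|w|^2+|A\xi_j+B_uu+B_ww|_P^2\Bigr\}.\label{eq:F}
\end{multline}
In particular, $-F_j(\omega,0)$ is the minimum over $w$ of the form $S_{j+1}$ at $(\omega,w)$. Hence $S_{j+1}\succ0$ implies $S_j\succ0$. Also $S_1=S\succ0$, and $S_j-\gamma^2I$ is nondecreasing in $\gamma$. The thresholds
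\begin{align*}
\gamma_j\defeq\inf\{\gamma>\gamma_0:S_{j+1}\succ0\},\qquad j\ge1,
\end{align*}
are therefore finite and nondecreasing. Call their limit $\gamma_\infty$. Since $P\succeq W$, the control $u=0$ has gain at most $\gamma_\infty$. So no communication is needed for $\gamma\ge\gamma_\infty$, and $\gamma_\infty=\infty$ if $w$ excites an unstable mode.

For $\gamma\in I_k\defeq(\gamma_{k-1},\gamma_k)$, the matrix $S_k$ is positive definite and $S_{k+1}$ has a negative eigenvalue. The controller can then wait for $k$ symbols, but not for more.

\begin{definition}
Let $\gamma\in I_k$. A control $u$ \emph{serves} $\omega\in\R^{kd_w}$ at level $\gamma$ if $F_k(\omega,u)\le0$. Let $\cN_\gamma(T)$ be the least number of controls that together serve all $\omega$ with $1\le|\omega|\le e^T$. The \emph{covering density} is
\begin{align}
D(\gamma)\defeq\lim_{T\to\infty}\frac{\cN_\gamma(T)}{T}=\inf_{T>0}\frac{\cN_\gamma(T)}{T}.\label{eq:D}
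\end{align}
A level $\gamma\in I_k$ is \emph{regular} if $D$ is continuous at $\gamma$.
\end{definition}
The control $-K\xi_k$ serves a neighborhood of $\omega\ne0$, so $\cN_\gamma(T)$ is finite. Homogeneity makes it subadditive in $T$, which justifies \eqref{eq:D}. For $\gamma<\gamma'$ in $I_k$, \eqref{eq:F} gives
\begin{align}
F_k^{\gamma}(\omega,u)\ge F_k^{\gamma'}(\omega,u)+(\gamma'^2-\gamma^2)|\omega|^2.\label{eq:mono}
\end{align}
Thus $D$ is nonincreasing on $I_k$, and all but countably many levels in $(\gamma_0,\gamma_\infty)$ are regular.

\begin{lemma}\label{lem:D}
Let $\gamma\in I_k$, and put
\begin{align*}
H\defeq R_e^{1/2}K\,[A^{k-1}B_w\ \cdots\ B_w]\,S_k^{-1/2},\quad B_\gamma\defeq\|H\|^{-2}.
\end{align*}
Then $0<B_\gamma<1$ and
\begin{align}
D(\gamma)\ge1/\tanh^{-1}\sqrt{B_\gamma}.\label{eq:Dformula}
\end{align}
Equality holds if all singular values of $H$ but the largest are below $1$. In particular, if $d_u=1$, equality holds and every $\gamma\in I_k$ is regular.
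\end{lemma}
\begin{proof}
With $v=S_k^{1/2}\omega$ and $y=-R_e^{1/2}u$, serving means $|Hv-y|\le|v|$. Measuring the shell by $|v|$ in place of $|\omega|$ does not change $D$. Since $F_k(\omega,0)>0$ for some $\omega$, we have $h\defeq\|H\|>1$.

Use singular-vector coordinates, with $h$ first. On the first axis, serving requires $|hv_1-y_1|\le|v_1|$. This confines $v_1\neq0$ to an interval in one half-line, of logarithmic length $2\tanh^{-1}(1/h)$. Covering both half-lines, as in \cite{mkh}, gives \eqref{eq:Dformula}.

If the other singular values are below $1$, then $y=0$ serves all $v$ with $|v_1|\le c|v|$, for some $c>0$. The remaining points of the shell have $c\le|v_1|\le e^T$. They are served by points $y$ on the first axis whose intervals abut, which gives equality.
\end{proof}

\section{Converse}\label{sec:conv}
In $k$ steps the controller can reach at most $L^k$ control values. We show that some disturbance is served by none of them, and that earlier reactions do not help.

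\begin{theorem}\label{th:conv}
Let $\gamma<\gamma'$ lie in $I_k$. There is a constant $C$ such that every solution of Problem~\ref{prob} satisfies
\begin{align}
\ln\kappa\le\frac{L^k}{D(\gamma')}+CL^{k-1}.\label{eq:conv}
\end{align}
\end{theorem}

The proof rests on a lemma that applies after any history. Section~\ref{sec:rob} uses it again.

\begin{lemma}\label{lem:attack}
Let $\gamma<\gamma'$ lie in $I_k$. There are constants $n$ and $C$ such that the following holds with $T_L\defeq L^k/D(\gamma')+CL^{k-1}$. Fix a strategy, an initial state, disturbances $w_0,\dots,w_{\tau-1}$, and $a>0$. Then there is a block $w_\tau,\dots,w_{\tau'}$ of at most $n$ disturbances, each of norm at most $ae^{T_L}$, with $w_{\tau'}=0$ and
\begin{align}
\sum_{t=\tau}^{\tau'}\bigl(|z_t|^2-\gamma^2|w_t|^2\bigr)\ge a^2.\label{eq:excess}
\end{align}
\end{lemma}
\begin{proof}
Relabel time so that $\tau=0$. If $|z_0|\ge a$, the block $w_0=0$ suffices, so assume $|z_0|<a$. Put $\delta\defeq\gamma'^2-\gamma^2$, and fix $c\ge1$ with $c^2Q\succeq(1+\gamma^2)I$. The numbers $\eps\in(0,1)$ and $r\ge1$ are chosen below, independently of $L$.

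\emph{Choice of $\omega$.} Let $U_j$ be the set of values that $u_j$ can take, given the symbols up to time $0$. It has at most $L^j$ elements. Call $s>0$ \emph{exposed} if $\eps s\le|u|\le cs$ for some $u\in U_1\cup\dots\cup U_{k-1}$. The exposed numbers lie in at most $kL^{k-1}$ intervals with endpoint ratio $c/\eps$. Hence all $\omega$ of exposed norm are served at level $\gamma'$ by a set $U'$ of at most $kL^{k-1}\cN_{\gamma'}(\ln(c/\eps))$ controls.

Let $T\defeq(L^k+|U'|+1)/D(\gamma')$. By \eqref{eq:D}, $U_k\cup U'$ has fewer than $\cN_{\gamma'}(T)$ elements. It therefore fails to serve some $\omega$ whose norm $s$ lies in $[a/\eps,\,e^Ta/\eps]$. This $s$ is not exposed, and \eqref{eq:mono} gives
\begin{align}
F_k^\gamma(\omega,u)\ge\delta s^2\quad\text{for all }u\in U_k.\label{eq:unserved}
\end{align}

\emph{The block.} Play $\omega$ at times $0,\dots,k-1$. At time $k$, play the maximizer in \eqref{eq:F} for $(\omega,u_k)$. At the next $r$ times, play the disturbance that makes $e_t=0$ in \eqref{eq:square}, with $X=P^{(r-1)},\dots,P^{(0)}$ in turn. The last of these is zero. There is one exception: if at some time $t$
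\begin{align}
|z_t|^2\ge s^2+\gamma^2\sum_{i=0}^{t-1}|w_i|^2,\label{eq:stop}
\end{align}
play $w_t=0$ and end the block. Then \eqref{eq:excess} holds because $s\ge a$.

Suppose that \eqref{eq:stop} never occurs. Then $|u_t|\le cs$ for $t\le k$. As $s$ is not exposed, $|u_t|<\eps s$ for $1\le t<k$. Also $|z_0|\le\eps s$. So $x_1,\dots,x_{k+1}$ are within $C\eps s$ of the corresponding states in \eqref{eq:F}, which have norm at most $Cs$. By \eqref{eq:unserved},
\begin{multline*}
\sum_{t=0}^k\bigl(|z_t|^2-\gamma^2|w_t|^2\bigr)+|x_{k+1}|_{P^{(r)}}^2\\
\ge\bigl(\delta-C\eps-C\|P-P^{(r)}\|\bigr)s^2,
\end{multline*}
with $C$ independent of $\eps$ and $r$. Choose $\eps$ small and $r$ large so that the right side is at least $\eps^2s^2\ge a^2$. By \eqref{eq:square}, the last $r$ steps contribute at least $|x_{k+1}|^2_{P^{(r)}}$. This proves \eqref{eq:excess}, with $n=k+r+1$.

\emph{Amplitude.} Until the block ends, \eqref{eq:stop} fails and $|w_t|\le C(s+|z_t|)$. Induction over at most $n$ steps gives $|w_t|\le Cs\le Ce^Ta/\eps$. This is at most $ae^{T_L}$ when the constant in $T_L$ is large enough.
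\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
Apply the lemma at $\tau=0$ with $a=\gamma\alpha\sqrt{2n}$. The block violates \eqref{eq:prob}, so it cannot be admissible. Hence $\beta<ae^{T_L}$. Taking logarithms and enlarging $C$ gives \eqref{eq:conv}.
\end{proof}

\begin{remark}
Blocks can be concatenated, and the violation then grows linearly in time. So \eqref{eq:conv} remains necessary if a term $o(N)$ is added to the right side of \eqref{eq:prob}.
\end{remark}

\section{Achievability}\label{sec:ach}
To match \eqref{eq:conv}, almost all $L^k$ words of length $k$ must be useful, whenever a disturbance begins. Yet a larger disturbance can arrive in the middle of a word. We therefore let the controller read each symbol as an increment of a counter, without knowing where words begin.

Fix $\gamma'<\gamma$ in $I_k$. In the construction, serving and all Riccati quantities refer to level $\gamma'$. For use in Section~\ref{sec:rob}, we allow a time-varying floor with
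\begin{align}
0<\alpha_t\le\alpha_{t+1}\le2\alpha_t.\label{eq:floor}
\end{align}
The design parameters are a small $\eps>0$ and a large base $b$. Let $v_0,\dots,v_{M-1}$ be a smallest set of controls serving all $\omega$ with $1\le|\omega|\le b(2/\eps)^k$. Put
\begin{align*}
m\defeq2k+M^{k-1},\qquad q\defeq\bigl\lceil(M^{1-k}\log_b\kappa)^{1/k}\bigr\rceil.
\end{align*}
Both sides keep an integer counter $y_t$, starting from $y_{-1}\defeq\lceil\log_b\max\{\alpha_0,|x_0|\}\rceil$. There are two kinds of symbols.

\begin{definition}[Tracking symbol]
Let $y_t$ be the least integer with $y_t\ge y_{t-1}-1$ and $b^{y_t}\ge\max\{\alpha_t,|x_t|\}$. The symbol specifies $y_t-y_{t-1}\in\{-1,\dots,m+1\}$ and the point $\hat x$ nearest to $b^{-y_t}x_t$ in a fixed finite $(\eps/b)$-net of the unit ball. The controller applies $u_t=-b^{y_t}K\hat x$ and sets $j_t\defeq0$.
\end{definition}

\begin{definition}[Search symbol]
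The symbol is a pair of integers $(i_t,j_t)$ with $0\le i_t<q$ and $0\le j_t<M$. The controller computes
\begin{multline}
y_t=y_{t-1}+2+j_{t-1}M^{\,t\bmod(k-1)}\\
+i_tM^{k-1}q^{\,t\bmod k}\label{eq:counter}
\end{multline}
and applies $u_t=b^{y_t}v_{j_t}$. If $k=1$, the term with $j_{t-1}$ is omitted.
\end{definition}

The index $j_t$ thus selects a control now and acts as a digit one step later. The observer sends a tracking symbol at time $0$. At time $t\ge1$ it proceeds as follows.
\begin{enumerate}
\item If a search begun at time $\tau$ is unfinished, continue it when $|w_{t-1}|\le|(w_{\tau-1},\dots,w_{t-2})|/\eps$. Otherwise abandon it and go to Step~2.
\item If no search is running, send a tracking symbol when $|w_{t-1}|<b^{y_{t-1}+m}$. Otherwise begin a search at $\tau=t$, with target $\ell\defeq\lfloor\log_b|w_{\tau-1}|\rfloor$.
\end{enumerate}
A full search sends search symbols at times $\tau,\dots,\tau+k-1$. All their entries except $j_{\tau+k-1}$ are fixed at time $\tau$ so that $y_{\tau+k-1}=\ell$. The last entry is chosen so that $u_{\tau+k-1}$ serves $(w_{\tau-1},\dots,w_{\tau+k-2})$.

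\begin{theorem}\label{th:ach}
Let $\gamma'<\gamma$ lie in $I_k$, and let $\eta>0$. There are $\eps$, $b$, $C$ and $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$, all $x_0$, and all floors satisfying \eqref{eq:floor}. The strategy uses at most $((D(\gamma')+\eta)\ln\kappa)^{1/k}$ symbols. If $|w_t|\le\kappa\alpha_t$ for $t<N$, then
\begin{align}
J_N\le\gamma^2\sum_{t<N}|w_t|^2+C\Bigl(|x_0|^2+\sum_{t\le N}\alpha_t^2\Bigr).\label{eq:ach}
\end{align}
\end{theorem}
\emph{Proof sketch.} During a search the counter approaches its target from below, so premature controls are negligible. A completed search ends with a control that serves the disturbance. An abandoned search is paid for by the much larger disturbance that interrupts it. Appendix~\ref{ap:ach} has the full proof.

The two bounds combine into our main result.

\begin{theorem}\label{th:main}
For every $\gamma\in I_k$,
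\begin{align*}
R(\gamma,\kappa)=\tfrac1k\log_2\ln\kappa+O(1),\qquad\kappa\to\infty.
\end{align*}
If $\gamma$ is regular, then
\begin{align*}
\lim_{\kappa\to\infty}\frac{L(\gamma,\kappa)^k}{\ln\kappa}=D(\gamma),
\end{align*}
which is \eqref{eq:main}. If $d_u=1$, this holds for every $\gamma\in I_k$, with $D(\gamma)=1/\tanh^{-1}\sqrt{B_\gamma}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:conv}, $L(\gamma,\kappa)\to\infty$, and the lower limit of the ratio is at least $D(\gamma')>0$ for each $\gamma'>\gamma$ in $I_k$. Next apply Theorem~\ref{th:ach} with $x_0=0$, constant floor $\gamma\alpha/\sqrt C$ and range $\kappa\sqrt C/\gamma$. Then \eqref{eq:ach} implies \eqref{eq:prob}. So the upper limit is at most $D(\gamma')$ for each $\gamma'<\gamma$ in $I_k$. Let $\gamma'\to\gamma$ from both sides and use Lemma~\ref{lem:D}.
\end{proof}

\begin{remark}[Annular disturbance set]
Closer to \cite{mkh}, one may delete $\alpha^2$ from \eqref{eq:prob} and impose the bound only when $w_0,\dots,w_N$ has peak at most $\beta$ and root mean square at least $\alpha$. Theorem~\ref{th:main} is unchanged. For achievability, lower $\gamma$ slightly and divide $\alpha$ by a constant. For the converse, replace the final zero of the block in the proof of Theorem~\ref{th:conv} by a vector of norm $\alpha\sqrt n$.
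\end{remark}

One can also hold the rate fixed and let the gain grow. The spectral radius then governs the answer.

\begin{theorem}\label{th:gain}
Suppose that $(A,B_w)$ is controllable, that $A$ has spectral radius $\rho>1$, and that $L>\prod_i\max\{1,|\lambda_i(A)|\}$. As $\kappa\to\infty$, the infimum of the levels $\gamma$ for which Problem~\ref{prob} is solvable with $L$ symbols is
\begin{align*}
(\ln\kappa)^{\ln\rho/\ln L+o(1)}.
\end{align*}
\end{theorem}
The proof is in Appendix~\ref{ap:gain}.

\section{Robust Stability}\label{sec:rob}
Now let unmodeled dynamics generate the disturbance, $w=\Delta z$, and fix $x_0\ne0$. Let $\mathcal B_\gamma$ be the set of causal maps $\Delta$ of gain at most $1/\gamma$. This means that, for every input,
\begin{align}
\gamma^2\sum_{t\le N}|w_t|^2\le\sum_{t\le N}|z_t|^2\quad\text{for all }N.\label{eq:iqc}
\end{align}
The loop is well posed because $z_t$ depends only on earlier disturbances. For $\gamma>\gamma_0$, the small-gain theorem shows that one analog controller keeps $J_\infty$ bounded over $\mathcal B_\gamma$. For an alphabet of size $L$, define
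\begin{align*}
\Lambda(\gamma,L)\defeq\inf_{\text{strategies}}\ \sup_{\Delta\in\mathcal B_\gamma}\ \limsup_{N\to\infty}\frac{\ln J_N}{N}.
\end{align*}

\begin{theorem}\label{th:robust}
If $\gamma_0<\gamma<\gamma_\infty$, then $\Lambda(\gamma,L)>0$ for every $L$. In particular, this holds for all $\gamma>\gamma_0$ when $w$ excites an unstable mode. If $\gamma\in I_k$ is regular, then
\begin{align}
\Lambda(\gamma,L)=\exp\Bigl(-\frac{2+o(1)}{D(\gamma)}\,L^k\Bigr),\qquad L\to\infty.\label{eq:Lambda}
\end{align}
The same statements hold if $\Delta$ is restricted to linear time-varying systems of order one.
\end{theorem}
\begin{proof}
\emph{Lower bound.} The set $\mathcal B_\gamma$ shrinks as $\gamma$ grows, so we may assume that $\gamma$ lies in some $I_k$. Take $\gamma'>\gamma$ in $I_k$ and fix a strategy. Define the reserve
\begin{align*}
E_t\defeq\sum_{i<t}\bigl(|z_i|^2-\gamma^2|w_i|^2\bigr).
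\end{align*}
Play $w_0=0$, so that $E_1>0$. Then concatenate blocks from Lemma~\ref{lem:attack}. For the block starting at $\tau$, take
\begin{align*}
a^2=\theta E_\tau,\qquad\theta\defeq e^{-2T_L}/(n\gamma^2).
\end{align*}
Within this block, $\gamma^2\sum|w_t|^2\le E_\tau$, so the reserve stays nonnegative. At its end, the reserve is at least $(1+\theta)E_\tau$. Therefore
\begin{align}
\liminf_{N\to\infty}\frac{\ln J_N}{N}\ge\frac{\ln(1+\theta)}{n}>0.\label{eq:growth}
\end{align}

We realize this trajectory by a linear perturbation, in the manner of \cite{poolla}. The vectors $(\sqrt{E_t},z_t)$ and $(\sqrt{E_{t+1}},\gamma w_t)$ have equal norms. Choose a matrix $\Theta_t$ with $\|\Theta_t\|\le1$ that maps the first to the second. The system
\begin{align*}
(\nu_{t+1},\gamma w_t)=\Theta_t(\nu_t,z_t),\qquad\nu_0=0,
\end{align*}
has a scalar state, satisfies \eqref{eq:iqc} for every input, and reproduces the trajectory in closed loop. For regular $\gamma$, let $L\to\infty$ in \eqref{eq:growth} and then $\gamma'\downarrow\gamma$. This gives the lower bound in \eqref{eq:Lambda}.

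\emph{Upper bound.} Take $\gamma'<\gamma''<\gamma$ in $I_k$ and $\eta>0$. Use Theorem~\ref{th:ach} for the pair $(\gamma',\gamma'')$, with its constant $C$, and set
\begin{gather*}
\kappa=\exp\frac{L^k}{D(\gamma')+\eta},\qquad C_1=\frac{2C}{1-\gamma''^2/\gamma^2},\\
\mu=\frac{C_1}{\gamma^2\kappa^2},\qquad\alpha_t^2=\mu|x_0|^2(1+\mu)^t.
\end{gather*}
For large $L$ we have $\kappa\ge\kappa_0$ and $\mu\le1$. Then \eqref{eq:floor} holds and $|x_0|^2+\sum_{t\le N}\alpha_t^2\le2\alpha_N^2/\mu$. Suppose that $|w_t|\le\kappa\alpha_t$ for $t<N$. Then \eqref{eq:ach} and \eqref{eq:iqc} give
\begin{align}
J_N\le C_1\alpha_N^2/\mu=C_1|x_0|^2(1+\mu)^N.\label{eq:life}
\end{align}
By \eqref{eq:iqc} again, $|w_N|^2\le J_N/\gamma^2\le\kappa^2\alpha_N^2$. By induction, \eqref{eq:life} holds for all $N$, so $\Lambda\le\mu$. Let $L\to\infty$, and then $\eta\downarrow0$ and $\gamma'\uparrow\gamma$.
\end{proof}

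\begin{remark}[Lifetime]
The constant $C_1$ does not depend on $L$. By \eqref{eq:life}, the energy stays below $eC_1|x_0|^2$ for $1/\mu$ steps, a time that is doubly exponential in $R$. The instability is thus unavoidable, but it can be made very slow.
\end{remark}

The perturbation above stores energy and releases it at amplitudes that the code currently neglects. A time-invariant system can imitate this well enough to destroy $\ell_2$ stability. We write transfer functions as $\Delta(\zeta)=\sum_{j\ge0}\Delta_j\zeta^j$, with $\zeta$ the unit delay and $\Delta_j$ real.

\begin{theorem}\label{th:lti}
Suppose that $w$ excites an unstable mode. Fix $x_0\ne0$, a strategy with a finite alphabet, and $\eps>0$. There is a transfer function $\Delta$, analytic in the unit disc and continuous on its closure, with $\|\Delta\|_\infty\le\eps$ and $J_\infty=\infty$. Moreover, the supremum of $J_\infty$ over stable rational $\Delta$ with $\|\Delta\|_\infty\le\eps$ is infinite.
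\end{theorem}
\emph{Proof sketch.} We add a delayed echo to $\Delta$ and choose its Schur parameters one at a time. This keeps the $\Hinf$ norm under control, while each parameter is placed at an amplitude that the code handles badly. Appendix~\ref{ap:lti} has the full proof.

\section{Example}\label{sec:ex}
Add a disturbance to the plant simulated in \cite{mkh}, so that $x_{t+1}=4x_t+u_t+w_t$, with $W=1$ and $Q=0.1$. The Riccati equation and the margin are
\begin{align*}
P=1+\frac{16}{10+P^{-1}-\gamma^{-2}},\qquad
B_\gamma=\frac{\min_{\xi_k=1}\omega^*S_k\omega}{K^2R_e}.
\end{align*}
The first thresholds are $\gamma_0\approx1.61$, $\gamma_1\approx6.65$ and $\gamma_2\approx26.7$. Theorems~\ref{th:main} and~\ref{th:robust} give the following leading terms, with rounded coefficients.
\begin{center}
\begin{tabular}{ccccc}
\hline
$\gamma$&$k$&$B_\gamma$&$L(\gamma,\kappa)$&$\ln\Lambda(\gamma,L)$\\
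\hline
$3$&$1$&$0.116$&$2.82\ln\kappa$&$-0.71L$\\
$10$&$2$&$0.082$&$(3.40\ln\kappa)^{1/2}$&$-0.59L^2$\\
\hline
\end{tabular}
\end{center}
At four bits per sample, Theorem~\ref{th:gain} shows that the best gain is $(\ln\kappa)^{1/2+o(1)}$.

\section{Conclusion}
Over a wide dynamic range, the rate needed for $\Hinf$ control is spent on telling the controller how large a disturbance is before it must react. At regular levels, this determines the rate-cost function up to $o(1)$ bits. The same mechanism rules out robust stabilization at any fixed rate when the perturbation excites an unstable mode.

The sharp formulas are asymptotic, and they do not cover the thresholds $\gamma_k$ or possible jumps of $D$. For several inputs, we have a closed form for $D$ only under the condition in Lemma~\ref{lem:D}. Theorem~\ref{th:lti} asserts infinite energy, and we do not know whether a time-invariant perturbation can always make the state unbounded. Achievability with measurement noise is not treated.

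\appendices

\section{Proof of Theorem~\ref{th:ach}}\label{ap:ach}
In this appendix, constants depend only on the plant, the weights and $\gamma'$. In particular, they do not depend on $\eps$ or $b$. Put $\theta_t\defeq|x_t|+|u_t|$. For a search begun at $\tau$, put $\omega_t\defeq(w_{\tau-1},\dots,w_{t-1})$. Fix $c\ge\max\{1,\|K\|\}$ such that:
\begin{itemize}
\item[(a)] if $u$ serves $\omega$, then $|u|\le c|\omega|$;
\item[(b)] $|x_t|\le c(\theta_{t-1}+|w_{t-1}|)$;
\item[(c)] if $\tau\le t<\tau+k$ and $\theta_{\tau-1},|u_\tau|,\dots,|u_{t-1}|$ are at most $|\omega_t|$, then $|x_t|\le c|\omega_t|$.
\end{itemize}
Let $\eps\le1/(2c)$. Since $M=\cN_{\gamma'}(\ln b+k\ln(2/\eps))$, we can choose $b$ so large that
\begin{align}
\eps b\ge2c(2/\eps)^k,\qquad M\le\bigl(D(\gamma')+\eta/2\bigr)\ln b.\label{eq:b}
\end{align}
By minimality, each $v_j$ serves some point of the shell. So (a) gives $|v_j|\le cb(2/\eps)^k$.

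\emph{Alphabet size.} The number of tracking symbols does not depend on $\kappa$. There are $qM\le(M\log_b\kappa)^{1/k}+M$ search symbols. By \eqref{eq:b}, the total is as claimed for large $\kappa$.

Now fix $N$ and set $w_t=0$ for $t\ge N$. This leaves $J_N$ unchanged and makes $|w_t|\le\kappa\alpha_t$ true for all $t$.

\emph{The strategy is well defined.} Both kinds of symbols preserve $b^{y_t}\ge\alpha_t$. We show by induction that, whenever Step~2 is reached at time $t$,
\begin{align}
\theta_{t-1}\le\max\{b^{y_{t-1}+2},\,2c\eps|w_{t-1}|\}.\label{eq:inv}
\end{align}
Any tracking step, including the one at time $0$, gives $\theta_t\le(1+c)b^{y_t}$. So \eqref{eq:inv} holds after it.

Suppose that \eqref{eq:inv} holds and Step~2 selects tracking. Since $m\ge3$, (b) gives $|x_t|\le2cb^{y_{t-1}+m}\le b^{y_{t-1}+m+1}$. Also $\alpha_t\le b^{y_{t-1}+1}$. The increment of the counter is therefore in the allowed range.

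Suppose instead that Step~2 begins a search at $\tau$. Summing \eqref{eq:counter}, the condition $y_{\tau+k-1}=\ell$ reads
\begin{multline*}
\sum_{t=\tau+1}^{\tau+k-1}j_{t-1}M^{\,t\bmod(k-1)}+M^{k-1}\sum_{t=\tau}^{\tau+k-1}i_tq^{\,t\bmod k}\\
=\ell-y_{\tau-1}-2k-j_{\tau-1}M^{\,\tau\bmod(k-1)},
\end{multline*}
with the $j$-terms absent if $k=1$. In each sum every residue occurs once. Hence the left side takes every integer value in $[0,M^{k-1}q^k)$. The right side is nonnegative because $\ell\ge y_{\tau-1}+m$. It is less than $\log_b\kappa\le M^{k-1}q^k$ because $b^\ell\le\kappa\alpha_{\tau-1}\le\kappa b^{y_{\tau-1}}$. So the required digits exist.

We have $|w_{\tau-1}|\ge b^{y_{\tau-1}+3}$. Each search symbol raises the counter by at least $2$, so $y_t\le\ell-2$ for $\tau\le t<\tau+k-1$. For these $t$, \eqref{eq:b} and \eqref{eq:inv} give
\begin{align}
\theta_{\tau-1}\le2c\eps|w_{\tau-1}|,\qquad|u_t|\le\eps b^\ell\le\eps|w_{\tau-1}|,\label{eq:small}
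\end{align}
as long as the search runs. By (c), $\theta_t\le2c|\omega_t|$. If the search is abandoned at time $t+1$, then $|\omega_t|<\eps|w_t|$, and \eqref{eq:inv} holds at $t+1$.

If the search reaches $t=\tau+k-1$, Step~1 ensures $b^\ell\le|\omega_t|\le b^{\ell+1}(2/\eps)^k$. Hence some $b^\ell v_j$ serves $\omega_t$. By (a), (c) and \eqref{eq:b}, $\theta_t\le2c|\omega_t|\le b^{\ell+2}$. So \eqref{eq:inv} again holds at $t+1$, and the induction is complete.

\emph{Cost.} Time is partitioned into tracking steps, completed searches and abandoned searches. Let $N'<N+k$ be the last time of the piece containing $N$. That piece is not abandoned, since $w_t=0$ for $t\ge N$. Unmarked sums below run over $0\le t\le N'$. Summing \eqref{eq:square} gives
\begin{align}
J_{N'}-\gamma'^2\sum|w_t|^2\le|x_0|_P^2+\sum\delta_t,\label{eq:balance}
\end{align}
where $\delta_t\defeq|u_t+Kx_t|^2_{R_e}-|e_{t-1}|_S^2$ and $e_{-1}\defeq0$.

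Consider a search occupying times $\tau,\dots,t$. Its contribution $\delta_\tau+\dots+\delta_t$ is a quadratic form in $\omega_t$, $x_{\tau-1}$ and $u_{\tau-1},\dots,u_t$, with coefficients bounded by $C$.
\begin{itemize}
\item Suppose that the search is completed. If $x_{\tau-1}$ and $u_{\tau-1},\dots,u_{t-1}$ were zero, \eqref{eq:square} would make the form equal to $F_k(\omega_t,u_t)\le0$. By \eqref{eq:small} and (a), its true value is at most $C\eps|\omega_t|^2$.
\item If the search is abandoned at time $t+1$, the form is at most $C|\omega_t|^2\le C\eps^2|w_t|^2$.
\end{itemize}
Each $w_t$ belongs to at most one completed search and interrupts at most one search. All searches together contribute at most $C\eps\sum|w_t|^2$.

At a tracking step, $\delta_t\le C(\eps/b)^2b^{2y_t}$. At such a step, either $b^{y_t}\le b\max\{\alpha_t,|x_t|\}$ or $y_t=y_{t-1}-1$, and the former holds at $t=0$. During a search, $b^{y_t}\le|w_{\tau-1}|$. Therefore
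\begin{align*}
(1-b^{-2})\sum b^{2y_t}\le b^2\sum\bigl(\alpha_t^2+|x_t|^2\bigr)+k\sum|w_t|^2.
\end{align*}
Since $W\succ0$, we have $\sum|x_t|^2\le CJ_{N'}$. Substituting these bounds in \eqref{eq:balance},
\begin{multline*}
(1-C\eps)J_{N'}\le(\gamma'^2+C\eps)\sum|w_t|^2\\
+C\Bigl(|x_0|^2+\sum\alpha_t^2\Bigr).
\end{multline*}
Choose $\eps$ so that $C\eps\le1/2$ and $\gamma'^2+C\eps\le(1-C\eps)\gamma^2$. Finally, $J_N\le J_{N'}$, and \eqref{eq:floor} gives $\sum\alpha_t^2\le4^k\sum_{t\le N}\alpha_t^2$. This proves \eqref{eq:ach}.\qed

\section{Proof of Theorem~\ref{th:gain}}\label{ap:gain}
\emph{Lower bound.} By controllability, a left eigenvector for an eigenvalue of modulus $\rho$ does not annihilate $B_w$. So there are a real unit vector $\bar w$ and $c>0$ with $|A^nB_w\bar w|\ge c\rho^n$ for all $n$. Let $n\defeq\lfloor\log_L\log_2\kappa\rfloor$. The $L^n+1$ impulses $w_0=2^i\alpha\bar w$, $0\le i\le L^n$, are admissible. Two of them, of sizes $s>s'$, produce the same symbols $\sigma_1,\dots,\sigma_n$. Their states at time $n+1$ differ by at least $c\rho^ns/2$, so one of these states has norm at least $c\rho^ns/4$. Since $s\ge\alpha$, \eqref{eq:prob} forces $\gamma^2\ge\rho^{2n}/(C(n+3))$, as required.

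\emph{Upper bound.} The singular values of $A^m$, raised to the power $1/m$, tend to the moduli of the eigenvalues \cite{yamamoto}. Hence, for all large $m$, the image of the unit ball under $A^m$ is covered by $q\defeq\lfloor L^m/3\rfloor\ge2$ balls of radius $1/4$. Fix such an $m$ and put $r\defeq\|A^m\|+1\ge2$. Constants may now depend on $m$.

Let $\xi_t$ be the response to $w$ with zero control. Both sides know $x_t-\xi_t$. Message $i$ occupies the $m$ symbols starting at time $im$. From earlier messages, both sides hold a prediction $p_i$ of $\xi_{im}$. Here $p_0=0$ and $p_{i+1}=A^mp_i+c_i$, with $c_i$ determined by message $i$. The error $\tilde\xi_i\defeq\xi_{im}-p_i$ obeys
\begin{align*}
\tilde\xi_{i+1}=A^m\tilde\xi_i-c_i+\tilde w_i,
\end{align*}
where $\tilde w_i$ is a fixed linear function of $w_{im},\dots,w_{im+m-1}$. Choose $K_0$ with $A-B_uK_0$ stable, and apply $u_t=-K_0(x_t-\xi_t+A^{t-im}p_i)$ for $im\le t<im+m$. Then
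\begin{align}
J_N\le C\sum_{im\le N}|\tilde\xi_i|^2+C\sum_{t<N}|w_t|^2.\label{eq:est}
\end{align}

There are three types of message, each with $q$ values: a ball index, a first digit, and a later digit. Both sides keep an integer $y\ge0$, initially $0$.
\begin{itemize}
\item If no search is running and $|\tilde\xi_i|\le\alpha2^y$, send a ball index giving $c_i$ with $|A^m\tilde\xi_i-c_i|\le\alpha2^y/4$. Replace $y$ by $\max\{y-1,0\}$.
\item If no search is running and $|\tilde\xi_i|>\alpha2^y$, begin a search. Send the $n$ base-$q$ digits of $\ell\defeq\lceil\log_2(r^n|\tilde\xi_i|/\alpha)\rceil\ge0$ in messages $i,\dots,i+n-1$, with zero corrections. If $|\tilde\xi_{i+j}|>r^j|\tilde\xi_i|$ for some $1\le j\le n$, begin a new search at the first such $i+j$. Otherwise set $y=\ell$ and end the search.
\end{itemize}

Whenever a search begins at $i$, we have $|\tilde\xi_i|\le r|\tilde w_{i-1}|$. Indeed, after a ball index, $|\tilde\xi_i|\le|\tilde\xi_i|/2+|\tilde w_{i-1}|$. At a restart, $|\tilde\xi_{i-1}|\le|\tilde\xi_i|/r$, so $|\tilde\xi_i|\le(1-1/r)|\tilde\xi_i|+|\tilde w_{i-1}|$. Thus $\ell\le\log_2(Cr^{n+1}\kappa)$, and $n\defeq\lceil\log_q\ln\kappa\rceil+2$ digits suffice for large $\kappa$.

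During this search, each error is at most $r^{n+1}|\tilde w_{i-1}|$. Afterwards, until the next search, errors are bounded by $\alpha2^y$. This bound starts below $2r^{n+1}|\tilde w_{i-1}|$ and halves until it reaches $\alpha$. Hence
\begin{align*}
\sum_{i\le I}|\tilde\xi_i|^2\le(n+6)r^{2n+2}\sum_{i<I}|\tilde w_i|^2+(I+1)\alpha^2.
\end{align*}
By \eqref{eq:est}, the level $C\sqrt n\,r^n=(\ln\kappa)^{\ln r/\ln q+o(1)}$ is achieved. Finally, $\ln r/\ln q\to\ln\rho/\ln L$ as $m\to\infty$.\qed

\section{Proof of Theorem~\ref{th:lti}}\label{ap:lti}
Let $Zx\defeq(W^{1/2}x,0)$, and define
\begin{align*}
G_\Delta(\zeta)\defeq\bigl(I-\zeta A-\zeta B_w\Delta(\zeta)Z\bigr)^{-1}B_w.
\end{align*}
By assumption, $G_0$ has a pole in the open disc. On a small circle around it, $I-\zeta A$ is invertible and $\oint\zeta^jG_0\,d\zeta\ne0$ for some $j\ge0$. Both properties persist under small perturbations. After shrinking $\eps$, every $G_\Delta$ with $\|\Delta\|_\infty\le\eps$ therefore has a pole in the open disc.

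\emph{Claim.} Let $\Delta$ be stable and rational, with $\|\Delta\|_\infty\le\eps$ and $J_\infty<\infty$. Let $\eta,E>0$. For all large $N$, there is a stable rational $\Delta'$ with $\|\Delta'\|_\infty\le\eta$ such that $\Delta+\zeta^N\Delta'$ gives $J_{2N}\ge E$.

The claim implies the theorem. Start from $\Delta=0$, and stop if $J_\infty=\infty$ at any stage. Otherwise, at stage $i\ge1$, apply the claim with $\eta=2^{-i}\eps$, $E=i$ and $N_i>2N_{i-1}$. Later stages leave $J_{2N_i}$ unchanged. The rational perturbations so obtained have unbounded costs, and their uniform limit has $J_\infty=\infty$. We prove the claim in three steps.

\emph{1) Amplification.} Let $x(\zeta)$, $u(\zeta)$ and $z(\zeta)$ be the generating functions of the trajectory under $\Delta$. They are analytic in the disc, and
\begin{align*}
(I-\zeta A)x(\zeta)-\zeta B_uu(\zeta)-\zeta B_w\Delta(\zeta)z(\zeta)=x_0\ne0.
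\end{align*}
So the vector $z(\zeta)$ vanishes nowhere in the disc. Pick a column of $G_\Delta$ with a pole $\zeta_0$ in the disc, and a component of $z$ that is nonzero at $\zeta_0$. This gives a matrix $Y$, whose only nonzero entry is $\eta$, such that $\psi\defeq G_\Delta Yz$ has a pole at $\zeta_0$.

Let $\mathcal H$ be the set of zero-free analytic functions $h$ on the disc with $|h|\le2$ and $|h(0)|\ge1/2$. For each $M>0$ there is an $n$ such that, for every $h\in\mathcal H$, one of the first $n$ Taylor coefficients of $h\psi$ has norm at least $M$. If not, the theorems of Montel and Hurwitz give an $h\in\mathcal H$ for which $h\psi$ has bounded coefficients. This contradicts the pole at $\zeta_0$. Fix $M$ with $\lambda_{\min}(W)M^2\ge64E$, and fix the corresponding $n$.

\emph{2) Schur parameters.} For a finitely supported sequence $s_j\in[0,1/2]$, define $\varphi=\varphi_0$ by Schur's recursion \cite{schur}
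\begin{align*}
\varphi_j=\frac{s_j+\zeta\varphi_{j+1}}{1+s_j\zeta\varphi_{j+1}},\qquad\varphi_j=0\text{ for large }j.
\end{align*}
The function $\varphi$ is stable and rational with $\|\varphi\|_\infty\le1$. Its coefficients of order at most $j$ depend only on $s_0,\dots,s_j$.

Fix $s_0,\dots,s_{\tau-1}$ with $\sum s_j^2\le1/2$. Let $\varphi^s$ correspond to $(s_0,\dots,s_{\tau-1},s,0,\dots)$. Subtracting two recursions gives $\varphi^s-\varphi^{s'}=(s-s')\zeta^\tau h$, where
\begin{align*}
h=\prod_{j<\tau}\frac{1-s_j^2}{(1+s_j\zeta\varphi^s_{j+1})(1+s_j\zeta\varphi^{s'}_{j+1})}.
\end{align*}
This function is zero-free and $h(0)\ge1/2$. For $|\zeta|=1$, the map $s\mapsto\varphi^s(\zeta)$ extends to an analytic self-map of the unit disc. By Cauchy's estimate, its derivative has modulus at most $2$ on $[0,1/2]$. So $|h|\le2$ on the circle, and $h\in\mathcal H$ by the maximum principle.

\emph{3) Choice of the parameters.} Let $N\ge n4^{L^n}$ and take $\Delta'=\varphi Y$. Under $\Delta+\zeta^N\Delta'$, the output agrees with the original $z$ through time $N$. Through time $2N$, the added term therefore injects the sequence $\zeta^N\varphi Yz$, with the original $z$.

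We choose $s_\tau$ for $\tau=0,n,2n,\dots$ in turn, and set all other parameters to zero. At round $\tau$, compare the $L^n+1$ candidates $s=2^{-i}$, $1\le i\le L^n+1$. Their runs have the same symbols through time $N+\tau$. Two of them, $s>s'$, also have the same next $n$ symbols, and hence the same controls. Through time $N+\tau+n$, the difference of their states is given by the Taylor coefficients of
\begin{align*}
(s-s')\,\zeta^{N+\tau+1}h\psi,\qquad h\in\mathcal H.
\end{align*}
Since $s-s'\ge s/2$, Step~1 shows that one of the two runs has $|x_t|\ge Ms/4$ at some time $t\in(N+\tau,N+\tau+n]$. Let $s_\tau$ be the parameter of that run. Then $|x_t|\ge Ms_\tau/4$, and later parameters do not alter $x_t$.

Stop as soon as $\sum s_j^2\ge1/4$. This takes at most $4^{L^n}$ rounds, so all the times used are at most $2N$. The rounds use disjoint time intervals. Therefore
\begin{align*}
J_{2N}\ge\lambda_{\min}(W)\frac{M^2}{16}\sum_js_j^2\ge E.
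\end{align*}
This proves the claim and the theorem.\qed

\end{document}
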